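# How Many Examples Does a Short Walk from 2-Norm SVM to 1-Norm SVM Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

*The 1-norm SVM can be approached by repeatedly re-weighting the features and calling a 2-norm SVM solver. Experiments suggest that very few calls suffice. We determine what $t$ calls achieve in the worst case, when the $d$ features lie in $[-1,1]$ and a vector of 1-norm at most $k$ separates the data with margin one. We consider all proportional re-weighting rules, a class that contains the original rule and its smoothed, damped and averaged variants. For fixed $k$ and $t$, a hard-margin solver, and a fixed target error below $1/(8k)$, the best such rule needs $d^{2/(\lceil t/k\rceil+1)}$ examples, up to a factor $O(\log d)$. Thus the exponent improves only once in every $k$ calls. A damped rule attains this bound. For $k=1$ the original rule attains it too, and the lower bound holds for every loss function and regularization parameter. For $k=2$ the original rule with a hard-margin solver can need $\Omega(d)$ examples at every iteration after the first, on a problem that both the 2-norm and the 1-norm SVM learn easily.*

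## 1 Introduction

Irrelevant features separate the two standard regularizers of the support vector machine (SVM). If one of $d$ bounded features determines the label, the 1-norm SVM learns from $O(\log d)$ examples. The 2-norm SVM can need $\Omega(d)$, because it is rotation invariant [8, 14].

Kujala, Aho, and Elomaa [6] connect the two by the *re-weighting algorithm* (RW). It calls a 2-norm SVM solver, rescales each feature by the square root of the absolute value of its coefficient, and repeats. They prove that the 1-norm objective decreases, but obtain no rate. In their experiments two or three calls are often as accurate as the 1-norm SVM.

This paper asks how much of the gap between $d$ and $\log d$ can be closed by $t$ calls, either by RW or by a repaired version of it. We allow every *proportional* rule. Such a rule never prefers one feature to another by a larger factor than some earlier solution did. The features lie in $[-1,1]$, and a vector of 1-norm at most $k$ has margin one. In our hard instances this vector is the sum of $k$ relevant features.

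We make three contributions. The main one is the exact exponent for a hard-margin solver. For fixed $k$ and $t$ and a fixed error below $1/(8k)$, the best proportional rule needs

$$d^{\,2/(\lceil t/k\rceil+1)}$$

examples, up to a factor $O(\log d)$. In particular, the first $k$ calls do not improve on the exponent of the 2-norm SVM. The same proofs show that the best worst-case bound on the 1-norm after $t$ calls has order $d^{1/(\lceil t/k\rceil+1)}$, although the optimum is at most $k$.

The second contribution concerns $k=1$. Here the lower bound $c\,d^{2/(t+1)}$ holds with an absolute constant and for any loss, even one chosen anew for each call after seeing the data. Hard-margin RW matches it up to $O(\log d)$. Hence RW needs $\Theta(\log d/\log\log d)$ calls to reach polylogarithmic sample size. The closest earlier lower bound that we know of treats two calls, for least squares in the online model, and leaves iterated re-weighting open [16].

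Third, we show that RW needs repair as soon as $k=2$. With a hard-margin solver it can turn a perfect classifier into one that errs with constant probability at all later iterations, unless it has $\Omega(d)$ examples.

Section 2 fixes the setting. Section 3 defines proportional rules and states the matching bounds, and Section 4 treats the original algorithm. Section 5 discusses earlier work and the limits of our results. Section 6 concludes. The lower bounds are proved in Appendix A.

## 2 Theoretical Background

We use linear classifiers without a bias term. An example $(x,y)$ then matters only through $z=yx$, and we describe distributions in terms of $z$. Labeled examples are recovered by drawing $y=\pm1$ uniformly and setting $x=yz$. The training set $z_1,\dots,z_m$ is drawn independently, and $\operatorname{err}(u)=\Pr[z\cdot u\le0]$.

For a positive integer $k$, let $\mathcal D(d,k)$ be the class of distributions on $[-1,1]^d$ for which some $u^\star$ with $\|u^\star\|_1\le k$ satisfies $z\cdot u^\star\ge1$ almost surely.

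Given weights $\eta\in[0,\infty)^d$, put $Q_\eta(u)=\sum_i u_i^2/\eta_i$, where $u_i$ must vanish if $\eta_i=0$. A *call* with weights $\eta$ returns a minimizer of

$$\tfrac12Q_\eta(u)+E(z_1\cdot u,\dots,z_m\cdot u)$$

for some error function $E$. We assume that the minimum is finite and attained. A call is a 2-norm problem in which feature $i$ is multiplied by $\sqrt{\eta_i}$. Projecting its solution onto the span of the rescaled examples preserves the margins and cannot increase the norm. So, for every $E$,

$$u=\eta\otimes g,\qquad g=\sum_{j=1}^m\alpha_jz_j\tag{1}$$

for some $\alpha\in\mathbb R^m$, where $\otimes$ is the element-wise product.

A *hard-margin call* minimizes $Q_\eta(u)$ subject to $z_j\cdot u\ge1$ for all $j$. Its solution is unique and does not change when $\eta$ is multiplied by a positive number. The optimality conditions give (1) with

$$\alpha\ge0,\qquad Q_\eta(u)=\sum_i\eta_ig_i^2=\sum_j\alpha_j.\tag{2}$$

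We also use the Cauchy–Schwarz inequality $\|u\|_1^2\le\|\eta\|_1Q_\eta(u)$.

Finally, we recall the Rademacher margin bound [7]. Fix $R$ and a distribution on $[-1,1]^d$. With probability at least $0.99$, every $u$ with $\|u\|_1\le R$ and $z_j\cdot u\ge1$ for all $j$ satisfies

$$\operatorname{err}(u)\le\frac{2R\sqrt{2\ln(2d)}+2}{\sqrt m}.\tag{3}$$

So the hard-margin 1-norm SVM learns $\mathcal D(d,k)$ to constant error from $O(k^2\log d)$ examples.

## 3 Proportional Re-Weighting

A *walk* is a sequence of calls on one training set, with nonzero weights $\eta^{(1)},\eta^{(2)},\dots$ and solutions $u^{(1)},u^{(2)},\dots$. RW is the walk with $\eta^{(1)}=\mathbf 1$ and $\eta^{(s+1)}=|u^{(s)}|$.

**Definition.** Let $\theta\ge1$. A walk is *$\theta$-proportional* if, for all $s$, all features $i,i'$, and all $\rho\ge1$,

$$|u_i^{(p)}|\le\rho\,|u_{i'}^{(p)}|\ \text{ for all }p<s\quad\Longrightarrow\quad\eta_i^{(s)}\le\rho^\theta\,\eta_{i'}^{(s)}.\tag{P}$$

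It is *proportional* if this holds with $\theta=1$.

Taking $\rho=1$ shows that the first weights are all equal, and that features with equal histories get equal weights. RW is proportional. So are the smoothed rules $|u_i|+\epsilon$, $\sqrt{u_i^2+\epsilon^2}$ and $\max(|u_i|,\epsilon)$, and nonnegative combinations and maxima of such rules over past solutions. Their parameters may depend on the data in any way. The rule $\eta_i=u_i^2$, used for zero-norm minimization [15] and feature priming [12], is 2-proportional.

Our upper bound uses the damped rule of Straszak and Vishnoi [9], with a normalization. For $h=1$ and hard-margin calls it gives the same solutions as RW.

**Algorithm 1** Damped walk with step $h\in(0,1]$

1. Set $\eta^{(1)}:=\mathbf 1/d$.
2. For $s=1,\dots,t$, let $u^{(s)}$ be the result of the hard-margin call with weights $\eta^{(s)}$, and set
$$\eta^{(s+1)}:=(1-h)\,\eta^{(s)}+h\,|u^{(s)}|/\|u^{(s)}\|_1 .$$
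3. Return $u^{(t)}$.

### 3.1 Intuition

Bounded noise features can memorize $m$ examples with a vector of 1-norm about $\sqrt m$. The solver prefers to memorize until a relevant feature holds about a $1/m$ share of the weight. That share starts at $1/d$. A proportional step multiplies it by about $\sqrt m$, which is the ratio between a perfect correlation and a chance correlation. So the $\ell$th call can succeed only if $m^{(\ell-1)/2}/d\gtrsim1/m$, that is, if $m\gtrsim d^{2/(\ell+1)}$.

With $k$ relevant features, the data can reveal them one at a time. We split the examples into $k$ groups, each with its own relevant feature. While the solver works on one group, the irrelevant features happen to give all later groups a large margin. Those groups contain no support vectors, so their relevant features gain nothing. Each group then costs $\ell$ calls.

The difficulty is that a walk may try to stay between two groups, with the earlier one learned and the later one still covered by accident. It may also try to discard the noise of the later groups before that noise does harm. Our construction rules out both.

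### 3.2 Theory

Throughout, $\ell=\lceil t/k\rceil$.

#### 3.2.1 An Upper Bound for the Hard Margin

**Theorem 1.** *Let $z_1,\dots,z_m\in[-1,1]^d$, and suppose that $\|u^\star\|_1\le k$ and $z_j\cdot u^\star\ge1$ for all $j$. Algorithm 1 with $h=1/(k+1)$ satisfies*

$$\|u^{(t)}\|_1\le e\,k(k+1)\,t\;d^{1/(\ell+1)}.$$

*If $k=1$, hard-margin RW satisfies $\|u^{(t)}\|_1\le d^{1/(t+1)}$.*

*Proof.* The weights of Algorithm 1 sum to one. Let $A_s=Q_{\eta^{(s)}}(u^{(s)})$, so that $\|u^{(s)}\|_1^2\le A_s$. The vector $u^{(s)}$ is feasible in the next call, and $Q_\eta$ is convex in $\eta$. Hence

$$A_{s+1}\le(1-h)A_s+h\|u^{(s)}\|_1^2\le A_s.\tag{4}$$

Let $c_i^{(s)}=|g_i^{(s)}|/A_s$. By (2), $c_i^{(s)}\le1$ and $u^\star\cdot g^{(s)}\ge A_s$, so $\sum_i|u_i^\star|c_i^{(s)}\ge1$. For $s\le t$, (1), (2) and (4) give

$$\eta_i^{(s+1)}\ge\eta_i^{(s)}\big(1-h+h\,c_i^{(s)}\sqrt{A_t}\big),\qquad\eta_i^{(s)}\big(c_i^{(s)}\big)^2\le1/A_t.\tag{5}$$

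Suppose that $k=h=1$. A feature $i$ in the support of $u^\star$ then has $c_i^{(s)}=1$ in every call. Thus $A_t^{(t-1)/2}/d\le\eta_i^{(t)}\le1/A_t$, which proves the second claim.

In general, summing over the calls shows that some feature $i$ has $\sum_{s\le t}c_i^{(s)}\ge t/k\ge\ell-1+1/k$. Therefore $c_i^{(s)}\ge\gamma:=1/(kt)$ in at least $\ell$ calls. At the $\ell$th of them, (5) gives

$$\frac{(1-h)^t}{d}\big(h\gamma\sqrt{A_t}\big)^{\ell-1}\le\eta_i^{(s)}\le\big(h\gamma\sqrt{A_t}\big)^{-2}.$$

For $h=1/(k+1)$ we have $(1-h)^{-t}\le e^{t/k}\le e^\ell$. So $h\gamma\sqrt{A_t}\le e\,d^{1/(\ell+1)}$. □

By (3), Algorithm 1 reaches error $\varepsilon$ on $\mathcal D(d,k)$ with probability $0.99$ from $O(k^4t^2d^{2/(\ell+1)}\log d/\varepsilon^2)$ examples. For $k=1$, RW needs only $O(d^{2/(t+1)}\log d/\varepsilon^2)$.

#### 3.2.2 No Proportional Walk Has a Better Exponent

The next theorem is our main result.

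**Theorem 2.** *For all positive integers $k$ and $t$ there are $c>0$ and $m_0$ with the following property. Whenever $m_0\le m\le c\,d^{2/(\ell+1)}$, there is a distribution in $\mathcal D(d,k)$, with $u^\star=e_1+\dots+e_k$, such that with probability at least $0.99$ every proportional walk of hard-margin calls satisfies*

$$\operatorname{err}(u^{(s)})\ge\frac1{8k}\quad\text{and}\quad\|u^{(s)}\|_1\ge\sqrt m\qquad\text{for all }s\le t.$$

The proof is in Appendix A.2. One distribution defeats all these walks at once, so tuning the rule or the stopping time on validation data does not help.

Take $m=\lfloor c\,d^{2/(\ell+1)}\rfloor$. For fixed $k$, $t$ and $\varepsilon<1/(8k)$, Theorems 1 and 2 determine the sample size up to a factor $O(\log d)$. They determine the worst-case 1-norm up to a constant factor.

#### 3.2.3 Soft Margin and Other Error Functions

With one relevant feature the lower bound uses only (1). It therefore covers the hinge loss, its square, and every choice of the trade-off parameter $C$.

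**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $\theta\ge1$, $t\ge1$, $D=1+\theta+\dots+\theta^{t-1}$, and $1\le m\le c\,d^{2/(D+1)}$. There is a distribution in $\mathcal D(d,1)$ such that with probability at least $0.99$ every $\theta$-proportional walk, with arbitrary error functions in its calls, has $\operatorname{err}(u^{(s)})\ge2/5$ for all $s\le t$.*

*If $m\le c\,d^{1/D}$, this holds for the distribution in which the first coordinate of $z$ is $1$ and the others are independent and uniform on $[-1,1]$.*

The proof is in Appendix A.3. For proportional walks $D=t$. To learn $\mathcal D(d,1)$ to error below $2/5$ from $m$ examples, they need $t+1>2\ln d/\ln(m/c)$. So polylogarithmic sample size requires $\Omega(\log d/\log\log d)$ calls. By Theorem 1, that many calls suffice for hard-margin RW.

## 4 Behavior of the Original Algorithm

RW never restores a feature whose coefficient has become zero. With two relevant features, the first call can discard one of them on almost every sample.

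**Theorem 4.** *There are absolute constants $c>0$ and $m_0$ such that, whenever $m_0\le m\le cd$, some distribution in $\mathcal D(d,2)$ has the following property. With probability at least $0.99$, hard-margin RW satisfies $\operatorname{err}(u^{(1)})=0$ and $\operatorname{err}(u^{(s)})\ge1/5$ for every $s\ge2$.*

The proof is in Appendix A.4. Here the 2-norm SVM is perfect, and by (3) the 1-norm SVM is accurate once $m\gg\log d$. Every re-weighted iterate is inaccurate.

Table 1 collects the exponents at the iteration counts reported in [6]. The last row uses the bound $\|u^{(t)}\|_1\le\sqrt{A_1}\le k\sqrt d$, which follows from (4).

**Table 1. Exponent of $d$ in the worst-case sample size, for hard-margin calls and a small fixed error.**

| | $t=1$ | $t=2$ | $t=3$ | $t=5$ | $t=10$ |
|---|---|---|---|---|---|
| Best proportional walk, and RW, $k=1$ | 1 | 2/3 | 1/2 | 1/3 | 2/11 |
| Best proportional walk, $k=2$ | 1 | 1 | 2/3 | 1/2 | 1/3 |
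| Best proportional walk, $k=5$ | 1 | 1 | 1 | 1 | 2/3 |
| RW, $k\ge2$ | 1 | 1 | 1 | 1 | 1 |

## 5 Related Work and Discussion

### 5.1 Related Methods

Kivinen, Warmuth, and Auer [5], Ng [8], and Warmuth and Vishwanathan [14] prove lower bounds linear in $d$ for learners that are rotation invariant or stay in the span of the examples. Such bounds cover the first call of a walk. They do not apply to the second, because re-weighting leaves the span.

Warmuth and Amid [12] asked whether least squares, repeated once on rescaled features, has good regret on sparse targets. Warmuth et al. [13] prove an upper bound for this method on noisy problems with at least $d$ examples.

The closest work is that of Xu, Fu, Zhang, and Tao [16]. Among other results, they prove regret $\Omega(\min\{T,\sqrt d\})$ over $T$ rounds against a single feature, and they list iterative variants as open. Their obstruction, cheap interpolation by irrelevant features, is also ours. Their target-mass identity is the least-squares counterpart of (2) for $k=1$. With $\theta=t=2$, Theorem 3 gives their exponent $1/2$ in the setting of classification from independent examples. It extends the bound to any number of calls and any loss. We know of no earlier matching bounds for a general number of calls, or of a dependence on $k$ like that in Theorem 2.

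In optimization, smoothing is analyzed by Daubechies et al. [2]. Straszak and Vishnoi [9] analyze damping, and show that the undamped iteration can get stuck on a zero coordinate. Theorem 4 turns that known defect into a lower bound on sample size. Ene and Vladu [3] give a thresholded rule that approximates 1-norm regression to a fixed accuracy in $O(d^{1/3})$ calls. As in their work, the proof of Theorem 1 plays a monotone energy against the growth of individual weights. Revealing coordinates one at a time is a standard device in oracle lower bounds. In Theorem 2 it must also survive sampling and force classification errors.

Kaushik, Romberg, and Muthukumar [4] derive exact asymptotics for re-weighted least squares with a fresh batch in each iteration. Zhu et al. [17] prove upper bounds for re-weighted kernel machines under distributional assumptions. Our bounds are worst-case, and all calls share one sample.

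### 5.2 Discussion on Scope

For $k\ge2$ our lower bounds are proved only for hard-margin calls. We do not know whether a tuned soft margin improves the exponent in that case. The constant in Theorem 2 deteriorates quickly with $k$ and $t$, so that theorem describes fixed $k$ and $t$ with $d$ large. Theorems 1, 3 and 4 have explicit or absolute constants.

Some restriction on the rule is necessary. In the distributions of Theorem 3, the largest coordinate of $\sum_jz_j$ is almost surely the relevant one. A rule that keeps only this coordinate succeeds at once, but it violates (P).

Our results do not contradict the experiments of [6]. They show which guarantees those experiments can and cannot lead to.

## 6 Conclusion

With a hard-margin solver and fixed $k$ and $t$, the best sample exponent of a proportional walk on $\mathcal D(d,k)$ is $2/(\lceil t/k\rceil+1)$. Damping attains it, and no tuning of smoothing or averaging improves it. The original algorithm attains it for $k=1$, where no other loss does better. For $k\ge2$ its worst-case exponent stays at one.

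## A Proofs

### A.1 Facts on Random Noise

In every construction, each example comes with an independent vector $\xi$, uniform on $[-1,1]^M$. Let $X$ be the $m\times M$ matrix whose rows $\xi_1,\dots,\xi_m$ belong to the training examples. Denote its columns by $X^1,\dots,X^M$. We use three standard facts.

**(F1)** Hyperplane sections of the unit cube have volume at most $\sqrt2$ [1]. So, for a unit vector $v$, the density of $\xi\cdot v$ is at most $1/\sqrt2$. By symmetry, for all $v\ne0$ and all real $\mu$,

$$\Pr[\mu+\xi\cdot v\le0]\ge\frac12-\frac{|\mu|}{\sqrt2\,\|v\|_2}.$$

**(F2)** For a class of VC dimension $V$, the expected uniform deviation of the empirical measure of $M$ independent points is $O(\sqrt{V/M})$ [10, 11]. Slabs in $\mathbb R^m$ have $V=O(m)$. By (F1) and Markov's inequality, there is an absolute integer $C_0$ with the following property. If $n\ge1$ and $M\ge C_0n^2m$, then with probability at least $0.998$, for all unit vectors $\alpha$ and all $\tau\ge0$,

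$$\frac1M\,\#\{i:|\alpha\cdot X^i|\le\tau\}\le\sqrt2\,\tau+\frac1{10n}.$$

**(F3)** If $M=C_0m$, then with probability at least $0.998$ the operator norm of $X$ is at most $C_1\sqrt m$, where $C_1\ge1$ is an absolute constant [11].

For $M=C_0m$, call $X$ *typical* if the conclusions of (F2), with $n=1$, and of (F3) hold.

**Lemma 1.** *Let $X$ be typical.*

*(a) For every set $G$ of at least $M/2$ columns there is a vector $w$, supported on $G$, with $\xi_j\cdot w=1$ for all $j$ and $\|w\|_2^2\le400\,m/M$.*

*(b) If $\xi_j\cdot v\ge\tau>0$ for at least $\pi m$ indices $j$, then $\|v\|_2\ge\tau\sqrt\pi/C_1$. Here $\pi\in(0,1]$ is any fraction.*

*Proof.* For a unit vector $\alpha$, at most $M/4$ columns have $|\alpha\cdot X^i|\le1/10$. So the submatrix on $G$ has full row rank and least singular value at least $\sqrt M/20$. The minimum-norm solution proves (a). Part (b) follows from $\tau\sqrt{\pi m}\le\|Xv\|_2\le C_1\sqrt m\,\|v\|_2$. □

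### A.2 Proof of Theorem 2

Step 1 defines the distribution. Step 2 analyzes one call whose weights are nearly uniform on the irrelevant features. Step 3 shows that a proportional walk makes only such calls.

**Step 1: the distribution.** Put

$$M=C_0m,\qquad\delta=\frac{4^{-k}}{24\,C_1\sqrt{6k}},\qquad K=\frac{400k}{\delta^2},\qquad b_q=\frac{4^q\beta}{\sqrt m}\quad(1\le q\le k).$$

The constant $\beta\le4^{-k-1}$ is fixed in Step 3 and depends only on $k$ and $t$.

Features $1,\dots,k$ are the relevant ones. For each column $i\le M$ and each sign vector $\sigma\in\{\pm1\}^k$ there are $L=\lfloor(d-k)/(2^kM)\rfloor$ identical *background* features of *type* $(i,\sigma)$. Let $B$ be the set of background features and $N=|B|=2^kML$. For small $c$ we have $L\ge1$, and hence $N\ge(d-k)/2$. All remaining features are zero.

To draw an example, choose a *group* $q\in\{1,\dots,k\}$ and an *amplitude* $\lambda\in\{0,\delta,1/2\}$, uniformly and independently. Relevant feature $q$ has value $1$, and the other relevant features have value $0$. A background feature of type $(i,\sigma)$ has value

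$$2b_q\quad\text{if }\lambda=0,\qquad\qquad b_q+\lambda\,\sigma_q\,\xi(i)\quad\text{if }\lambda>0,$$

where $\xi(i)$ is the $i$th coordinate of $\xi$. We call the examples with $\lambda=0$ *anchors*. All values lie in $[-1,1]$, and $e_1+\dots+e_k$ has margin one.

For a vector $u$, let $U=\sum_{a\in B}u_a$. Define $v^q\in\mathbb R^M$ by letting $v_i^q$ be the sum of $\sigma_q(a)u_a$ over the background features $a$ of column $i$. The margins in group $q$ are

$$u_q+2b_qU\quad(\lambda=0),\qquad\qquad u_q+b_qU+\lambda\,\xi\cdot v^q\quad(\lambda>0).\tag{6}$$

If $m_0$ is large, then with probability at least $0.99$ the matrix $X$ is typical and each pair $(q,\lambda)$ occurs at least $m/(6k)$ times. Fix such a sample. The rest of the proof is deterministic.

**Step 2: one call.** Call $\eta$ *$\kappa$-regular* if $\sum_{a\in B}\eta_a=1$ and there is a set $G$ of at least $(1-\kappa)M$ columns whose background features all have $\eta_a\ge(1-\kappa)/N$. Define $\omega=\omega(\kappa,\beta)$ by

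$$1+\omega=\frac{1+16^{k+1}K\beta^2}{(1-\kappa)^2}.$$

**Lemma 2.** *Suppose that $\eta$ is $\kappa$-regular, $\kappa\le1/10$, $\omega\le1$, and $\eta_r\le b_1^2/4$ for some $r\le k$. Let $u$ solve the hard-margin problem with weights $\eta$ on the training examples of groups $1,\dots,r$ only. Then:*

*(a) $0\le u_r\le2\eta_r/b_1^2$, and $u_q=0$ for $r<q\le k$;*

*(b) $U\ge1/(4b_r)$;*

*(c) $\sum_{a\in B}|u_a/U-1/N|\le\sqrt\omega+4\kappa$;*

*(d) $\operatorname{err}(u)\ge1/(8k)$.*

*Proof.* Take $w$ from Lemma 1(a) for the set $G$. For $Y\ge0$, define a background vector $u'(Y)$ that vanishes outside the columns in $G$ and otherwise has entries

$$u'_a(Y)=\frac{Y}{|G|\,2^kL}+\frac{(\sigma_1+\dots+\sigma_k)\,w_i}{\delta\,2^kL}\qquad\text{for $a$ of type }(i,\sigma).$$

Its entries sum to $Y$, and its vectors $v^q$ all equal $w/\delta$. By (6), $u'(1/(2b_1))$ is feasible, so $u$ exists.

Write $u=\eta\otimes g$ as in (1) and (2). For $q\le k$, the entry $g_q$ is the sum of the multipliers of group $q$. Hence $u_q\ge0$, and $u_q=0$ for $q>r$. Put

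$$U_0=\max\Big\{0,\ \max_{q\le r}\frac{1-u_q}{2b_q}\Big\}\le\frac1{2b_1},\qquad Q_B=\sum_{a\in B}\frac{u_a^2}{\eta_a}.$$

Replacing the background part of $u$ by $u'(U_0)$ preserves feasibility. Indeed, the anchors are satisfied by the choice of $U_0$, and the other examples have margin at least $\lambda/\delta\ge1$. In $\|u'(U_0)\|_2^2$ the cross terms cancel when we sum over $\sigma$. So the optimality of $u$ gives

$$Q_B\le\frac N{1-\kappa}\,\|u'(U_0)\|_2^2=\frac1{1-\kappa}\Big(\frac{M}{|G|}U_0^2+\frac{kM\|w\|_2^2}{\delta^2}\Big)\le\frac{U_0^2+Km}{(1-\kappa)^2}.\tag{7}$$

Since $\omega\le1$, we have $Km=16K\beta^2/b_1^2\le1/(16b_1^2)$. Thus $Q_B\le1/b_1^2$.

For a feature $a$ of type $(i,\sigma)$ we can write

$$g_a=\Gamma+\sum_{q\le r}\sigma_q\gamma_i^q.\tag{8}$$

Here $\Gamma$ collects the terms $\alpha_jb_q$ and $2\alpha_jb_q$, so $\Gamma\ge b_1g_r$. The numbers $\gamma_i^q$ collect the noise terms and do not depend on $\sigma$. The mean of $g_a^2$ over a column is therefore at least $\Gamma^2$, and

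$$Q_B=\sum_{a\in B}\eta_ag_a^2\ge(1-\kappa)^2\Gamma^2\ge\Gamma^2/4.$$

It follows that $g_r\le2/b_1^2$, which proves (a). Now $u_r\le1/2$, so $U_0\ge1/(4b_r)>0$. The anchor constraints give $U\ge U_0$, which proves (b).

We now have $m=16^k\beta^2/b_k^2\le16^{k+1}\beta^2U_0^2$. The Cauchy–Schwarz inequality and (7) yield

$$U_0^2\le U^2\le Q_B\le(1+\omega)U_0^2.\tag{9}$$

Another application of Cauchy–Schwarz gives

$$\sum_{a\in B}|u_a-U\eta_a|\le\Big(\sum_{a\in B}\frac{(u_a-U\eta_a)^2}{\eta_a}\Big)^{1/2}=(Q_B-U^2)^{1/2}\le\sqrt\omega\,U.$$

Regularity gives $\sum_{a\in B}|\eta_a-1/N|=2\sum_{a\in B}\max(0,1/N-\eta_a)\le4\kappa$. These two bounds prove (c).

For (d), let $q\le r$ attain the maximum in $U_0$, so that $u_q=1-2b_qU_0$. By (9), $U\le\frac32U_0$. Also $b_qU_0\ge b_1/(4b_k)=4^{-k}$. Hence $\mu:=u_q+b_qU$ satisfies

$$0\le\mu\le1-\tfrac12b_qU_0\le1-\tfrac12\,4^{-k}.$$

By (6), each training example of group $q$ and amplitude $\delta$ must have $\xi_j\cdot v^q\ge4^{-k}/(2\delta)$. There are at least $m/(6k)$ of them. Lemma 1(b) and the choice of $\delta$ give $\|v^q\|_2\ge12$.

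By (F1), a fresh example of group $q$ and amplitude $1/2$ is then misclassified with probability at least $1/2-1/(6\sqrt2)>3/8$. Such examples have probability $1/(3k)$, which proves (d). □

**Step 3: the walk.** Define

$$\kappa_1=0,\qquad\omega_s=\omega(\kappa_s,\beta),\qquad\zeta_s=\sum_{p\le s}\big(\sqrt{\omega_p}+4\kappa_p\big),\qquad\kappa_{s+1}=2^k\sqrt{\zeta_s}.$$

These numbers depend only on $k$, $s$ and $\beta$. By induction on $s$, each tends to zero with $\beta$. Fix $\beta$ so that $\kappa_s\le1/10$ and $\omega_s\le1$ for all $s\le t+1$.

Put $\Lambda=32b_k/b_1^2\ge1$. Both $\Lambda$ and $1/b_1$ are constant multiples of $\sqrt m$. So the hypothesis $m\le c\,d^{2/(\ell+1)}$, with $c$ small, ensures that

$$2\Lambda^{\ell-1}/N\le b_1^2/4.\tag{10}$$

Divide the calls into consecutive *phases* of $\ell$ calls. There are at most $k$ phases, since $t\le k\ell$. Suppose that call $s$ is the $n$th call of phase $r$. We prove by induction on $s$ that its weights can be scaled so that:

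1. $\eta^{(s)}$ is $\kappa_s$-regular;
2. on $B$, the weight $\eta_a^{(s)}$ depends only on the column of $a$ and on $\sigma_1(a),\dots,\sigma_r(a)$;
3. $\eta_r^{(s)}\le2\Lambda^{n-1}/N$.

The first weights are all equal, so the claims hold for $s=1$.

*Consequences for call $s$.* By claims 1 and 3 and by (10), Lemma 2 applies. By claim 2 and (8), its solution $u$ depends on $B$ only through the column and $\sigma_1,\dots,\sigma_r$. Thus $v^q=0$ for $q>r$. For these groups, Lemma 2(b) gives $b_qU\ge4b_rU\ge1$. By (6), $u$ satisfies all their constraints as well. Therefore $u=u^{(s)}$.

In particular $\operatorname{err}(u^{(s)})\ge1/(8k)$ and $\|u^{(s)}\|_1\ge1/(4b_k)\ge\sqrt m$. These are the conclusions of the theorem. It remains to prove the three claims for call $s+1$. Write $\eta=\eta^{(s+1)}$.

*Claim 2.* This follows from (P) with $\rho=1$ and the symmetry of $u^{(1)},\dots,u^{(s)}$ just shown.

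*Claim 1.* For $a\in B$, put

$$\Delta_a=\max_{p\le s}\big|Nu_a^{(p)}/U^{(p)}-1\big|.$$

This depends only on the type of $a$. By Lemma 2(c), its mean over $B$ is at most $\zeta_s\le1/400$.

If $\Delta_a<1$, then all earlier coefficients of $a$ are nonzero. By (P), every weight is then at most a finite multiple of $\eta_a$, so $\eta_a>0$. We may thus scale $\eta$ to have sum one on $B$. For such an $a$ and any $a'\in B$, (P) gives

$$\eta_{a'}\le\frac{1+\Delta_{a'}}{1-\Delta_a}\,\eta_a.$$

Averaging over $a'$ yields $N\eta_a\ge(1-\Delta_a)/(1+\zeta_s)$.

By Markov's inequality, at most a fraction $2^k\sqrt{\zeta_s}$ of the columns contain a type with $\Delta_a>\sqrt{\zeta_s}$. In all other columns $N\eta_a\ge1-2\sqrt{\zeta_s}$. So $\eta$ is $\kappa_{s+1}$-regular.

*Claim 3.* More than half of the features in $B$ have $\eta_a\le2/N$, and more than half have $\Delta_a\le1/2$. Choose $a$ with both properties. By Lemma 2(b),

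$$|u_a^{(p)}|\ge\frac1{8b_kN}\qquad\text{for all }p\le s.$$

Now let call $s+1$ be the $n$th call of phase $r$. By Lemma 2(a), $u_r^{(p)}=0$ in all earlier phases. In the earlier calls of phase $r$, if there are any, Lemma 2(a) and claim 3 give

$$|u_r^{(p)}|\le\frac{4\Lambda^{n-2}}{b_1^2N}\le\Lambda^{n-1}|u_a^{(p)}|.$$

Applying (P) with $\rho=\Lambda^{n-1}$ gives $\eta_r\le\Lambda^{n-1}\eta_a\le2\Lambda^{n-1}/N$. This completes the induction. □

### A.3 Proof of Theorem 3

Let the first coordinate of $z$ be $1$. Add $L$ copies of each coordinate of $\xi\in[-1,1]^M$, and fill up with zero features. For the first claim take $M=C_0t^2m$ and $L=\lfloor(d-1)/M\rfloor$. For the second take $M=d-1$ and $L=1$.

Since $t\le D$, a small absolute constant $c$ ensures in both cases that $L\ge1$, that $M\ge C_0t^2m$, and that

$$L\sqrt{M/2}\ge8\,(e^8\sqrt m)^D.\tag{11}$$

In the first case this follows from $L\ge d/(2M)$ and $d\ge(m/c)^{(D+1)/2}$. In the second it follows from $d\ge(m/c)^D$.

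Assume the conclusion of (F2) with $n=t$, and consider any $\theta$-proportional walk. Let $\hat\alpha_s$ be the direction of the vector $\alpha$ in (1) for call $s$. If that vector is zero, let $\hat\alpha_s$ be any unit vector.

**Step 1: many columns are never small.** Put $y_{s,i}=|\hat\alpha_s\cdot X^i|\le\sqrt m$. By (F2), the fraction of columns with $y_{s,i}\le1/(10t)$ for some $s\le t$ is at most $(\sqrt2+1)/10<1/4$. Discard these columns.

Let $\psi_{s,i}$ be $\ln(1/y_{s,i})$ clipped to the interval $[0,\ln(10t)]$. By (F2), its mean over all columns is at most

$$\int_0^{\ln(10t)}\Big(\sqrt2\,e^{-x}+\frac1{10t}\Big)\,dx\le2.$$

By Markov's inequality, at most a quarter of the columns have $\sum_s\theta^{t-s}\psi_{s,i}>8D$. Discard these too. At least $M/2$ columns remain.

For a remaining column $i$, define $\rho_0=1$ and $\rho_s=\rho_{s-1}^\theta\sqrt m/y_{s,i}$. This sequence is nondecreasing, and $\rho_t\le(e^8\sqrt m)^D$.

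**Step 2: the relevant feature cannot outgrow them.** Let $a$ be a copy of a remaining column. We claim that $|u_1^{(s)}|\le\rho_s|u_a^{(s)}|$ for all $s\le t$. If this holds for the earlier calls, then (P) gives $\eta_1^{(s)}\le\rho_{s-1}^\theta\eta_a^{(s)}$. In (1) we have $|g_1|\le\sqrt m\,\|\alpha\|_2$ and $|g_a|=y_{s,i}\|\alpha\|_2$. The claim follows.

By (1), (P) and induction, all copies of a column have the same coefficient. So a fresh example has margin $u_1^{(s)}+\xi\cdot v$, where $v_i$ is $L$ times the coefficient of column $i$. By the claim and (11), $\|v\|_2\ge8|u_1^{(s)}|$.

If $v=0$, the margin is zero. Otherwise (F1) gives error at least $1/2-1/(8\sqrt2)>2/5$. □

### A.4 Proof of Theorem 4

Let $M=C_0m$. For each column $i$ and sign $\sigma=\pm1$, take $L=\lfloor(d-2)/(2M)\rfloor$ identical background features. Let $B$ be their set, $N=2ML$, and $b=N^{-1/2}$. Fill up with zero features. By making $c$ small we can make $m/N$ and $1/N$ as small as we wish.

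With probability $1/2$ the example is the anchor $e_1+b\mathbf 1_B$. Otherwise it is *noisy*: feature 2 has value $1$, feature 1 has value $0$, and a background feature of type $(i,\sigma)$ has value $2b+\sigma\xi(i)/2$. The vector $e_1+e_2$ has margin one.

With $U$ and $v$ defined as in A.2, a noisy example has margin $u_2+2bU+\xi\cdot v/2$. With probability at least $0.99$, $X$ is typical and each kind of example occurs at least $m/4$ times.

**First call.** The minimum-norm vector that satisfies the anchor constraint is $(e_1+b\mathbf 1_B)/2$. It has $v=0$, so every noisy example has margin $b^2N=1$. This vector is therefore $u^{(1)}$, and its error is zero. Since $u_2^{(1)}=0$, RW has $u_2^{(s)}=0$ for all $s$.

**Later calls.** Up to scaling, the second weights are $\eta=e_1+b\mathbf 1_B$, and $\|\eta\|_1\le2\sqrt N$. Take $w$ from Lemma 1(a) for the set of all columns. Consider the vector with first coordinate $1$, background entries $\sigma w_i/L$, and all other entries zero. It has $U=0$ and $v=2w$, so it is feasible. Its cost is

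$$Q_\eta=1+\frac{4M\|w\|_2^2}{\sqrt N}\le1+\frac{1600\,m}{\sqrt N}.$$

Hence $\|u^{(2)}\|_1^2\le2\sqrt N+3200\,m$. By (4) with $h=1$, the 1-norm never increases afterwards. So, for every $s\ge2$, the number $\mu=2bU^{(s)}$ satisfies

$$\mu^2\le\frac8{\sqrt N}+\frac{12800\,m}N\le\frac1{(30C_1)^2},$$

provided that $c$ is small enough.

The noisy training examples now force $\xi_j\cdot v\ge1$. Lemma 1(b) gives $\|v\|_2\ge1/(2C_1)$. By (F1), a fresh noisy example is misclassified with probability at least $1/2-4/(30\sqrt2)>2/5$. Noisy examples have probability $1/2$, so $\operatorname{err}(u^{(s)})\ge1/5$. □
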